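# Graph DNA at Every Load: Optimal Tail Bounds and Code Length for Bloom Filter Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph DNA, introduced by Wu, Yu, Rao, Sharpnack and Hsieh, represents each node of a graph by a Bloom filter of its multi-hop neighborhood. Its main guarantee is a Chernoff bound for the number $Q$ of 1-bits shared by two filters. We determine the upper and lower deviations of $Q$ up to universal constants, for all neighborhood sizes, filter lengths, numbers of hash functions and failure probabilities $\gamma\le1/4$. We also show that $Q$ is distributed as a sum of independent Bernoulli variables. The deviation bounds extend to the algorithm with its saturation threshold, which the original theorem excludes. Finally, we prove that estimating the overlap of two neighborhoods of size at most $D$ to within $\varepsilon\in[1/3,D/10]$ takes filters of length $\Theta\big(D/\ln(1+\frac{\varepsilon^2}{D\ln(1/\gamma)})\big)$. The lower bound holds for every number of hash functions and every decoder that sees only the two bit arrays.

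## 1 Introduction

Many recommender systems have access to a graph on their users, and users whose multi-hop neighborhoods overlap tend to have similar tastes. These neighborhoods are expensive to store. Graph DNA [20] replaces them by Bloom filters [2], so that a downstream model sees the overlap of two neighborhoods through the inner product $Q$ of two bit arrays.

The main theorem of [20] uses negative association to prove Chernoff bounds for $Q$. Such bounds measure fluctuations by the mean of $Q$, which can far exceed its variance, both in sparse filters and in nearly full ones. They also do not cover the saturation threshold used in the algorithm, or say how long the filters must be.

In this paper we settle these three points. Theorem 1 gives matching upper and lower bounds for each tail of $Q$ at every load. Theorem 2 extends the upper bounds to an arbitrary saturation threshold. Theorem 3 finds the optimal filter length for estimating overlaps.

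**Related Work.** Tail bounds for the occupancy of a single filter are given in [10]. Exact distributions and moments for intersections of independently filled arrays appear in [5, 11]. The use of real zeros to represent a count as a Bernoulli sum goes back to Harper [9] and is surveyed in [14]. Vatutin and Mikhailov [19] applied it to empty cells, covering the single-filter and hypergeometric cases. The exchangeable laws we use belong to the strongly Rayleigh class of [3].

Estimators of intersection size from Bloom filters were proposed in [4, 13], and further error bounds appear in [1, 18]. Write $L=\ln(1/\gamma)$. With one hash function, BinSketch [15] attains error $O(\sqrt{DL})$ at length $O(D^{3/2}\sqrt L)$, and [21] gives the same order of error for graph neighborhoods. Theorem 3 shows that the right length for this error is $\Theta(D)$.

The closest work is that of Clarkson, Ubaru and Yang [6, Theorem 22], who apply a Bernstein form of McDiarmid's inequality with a tuned number of hash functions. For $\varepsilon=O(L)$ their sufficient length has order $D^2L/\varepsilon^2$. In that range, the new part of our length theorem is the lower bound. Lower bounds for arbitrary summaries, such as [12], cannot detect this quadratic growth, since a list of fingerprints takes only $O(D\log(D/\gamma))$ bits. We know of no earlier matching bounds for the tails of $Q$ or for the filter length.

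## 2 Methodology

We first fix the model and then state the tail bounds. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $C$ denotes a universal constant. Throughout, $0<\gamma\le1/4$ and $L=\ln(1/\gamma)$.

### 2.1 Bloom Filter

Each of the $n$ nodes has $k\ge1$ hash values in $[c]=\{1,\dots,c\}$, where $c\ge2$. As in [20], all hash values are independent and uniform. The filter $\mathcal B(X)\in\{0,1\}^c$ of a node set $X$ has a 1 at every hash value of a member of $X$. Let $Z_X$ be its number of zeros. Its *estimated size* is $(c/k)\ln(c/Z_X)$.

Graph DNA starts from $\mathcal B^0[i]=\mathcal B(\{i\})$. Let $\Gamma(i)$ list $i$ and then its neighbors, in a fixed order. In round $r=1,\dots,d$, the filter $\mathcal B^r[i]$ is built by merging the filters $\mathcal B^{r-1}[j]$, $j\in\Gamma(i)$, one at a time by bitwise OR. Merging stops once the estimated size exceeds a threshold $\theta\ge0$. When $\theta=\infty$, the output is the filter of the $d$-hop neighborhood $\mathcal N_d(i)$.

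### 2.2 Common Bits of Graph DNA Encodings

Fix sets $X,Y$ with $|X|\le|Y|$, for example two $d$-hop neighborhoods, and let $Q=\langle\mathcal B(X),\mathcal B(Y)\rangle$. Put
$$a=k|X\setminus Y|,\quad b=k|Y\setminus X|,\quad s=k|X\cap Y|,\quad m=a+s,\quad q=1-1/c .$$
Write $v=\operatorname{Var}Q$ and $\mu=\mathbb EQ=c(1-q^{s+a}-q^{s+b}+q^{s+a+b})$. The best possible deviation bounds at level $\gamma$ are
$$t_\pm(\gamma)=\min\{t\ge0:\ \mathbb P\{\pm(Q-\mu)>t\}\le\gamma\}.$$
We express them through a Gaussian term and a truncated Poisson term,
$$\psi(u)=\min\{\sqrt{uL},\,u\},\qquad \rho(\lambda,r)=\min\Big\{r,\ \frac{L}{\ln(e+L/\lambda)}\Big\},\qquad\rho(0,r)=0 .$$
The following three regimes cover all parameters.

| Regime | $u$ | $J_+$ | $J_-$ |
|---|---|---|---|
| Sparse: $m<c/4$, $b<c$ | $(ab+s^2)/c$ | $\rho(ab/c,\,a)$ | $\rho(s^2/c,\,s)$ |
| Hub: $m<c/4$, $b\ge c$ | $aq^b+m^2/c$ | $0$ | $\rho(aq^b,a)+\rho(m^2/c,\,m)$ |
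| Dense: $m\ge c/4$ | $cq^m$ | $0$ | $\rho(cq^m,c)$ |

**Theorem 1.** *For all $c,k,X,Y$, the variable $Q$ has the law of a sum of independent Bernoulli variables, and $1+v\asymp1+u$. For every $\gamma\in(0,1/4]$,*
$$t_\pm(\gamma)\le\sqrt{2vL}+L/3, \tag{1}$$
*and, for each choice of sign,*
$$1+t_\pm(\gamma)\ \asymp\ 1+\psi(u)+J_\pm . \tag{2}$$

We deduce this from Theorem 4 in the Appendix, which also identifies $v$ to within a factor $c/(c-1)$. The structural step is Lemma 1: real-rootedness, like the negative association used in [20], survives bitwise operations on independent filters. The lower bounds come from exponential tilting near the mean and from explicit rare events farther out.

**Remark 1.** The Bernoulli representation implies the Chernoff bounds of [20], whose deviation is of order $\sqrt{\mu L}$ for $L\le\mu$. In the sparse regime with $a\asymp b\asymp s$ and $L\le u$, the true deviation is $m\sqrt{L/c}$, smaller by a factor of order $\sqrt{c/m}$. In the dense regime with $L\le u$, it is $\sqrt{cq^mL}$, smaller by a factor exponential in the load $m/c$. The constant $\sqrt2$ in (1) is optimal, by the normal approximation (F3) below with $v\to\infty$ and then $\gamma\to0$.

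**Remark 2.** The first inequality in Theorem 1 of [20] needs a correction when $\mu$ is small. For $a=b=1$, $s=0$ and $\gamma=1/(2c)$, it bounds $Q$ by $O(\ln c/c)$ with probability $1-\gamma$, although $\mathbb P\{Q=1\}=1/c$. The Chernoff bounds in the appendix of [20] are unaffected, and (2) gives the correct order.

### 2.3 Encoding with a Saturation Threshold

For finite $\theta$, the array $\mathcal B^d[i]$ is the filter of the set $\widetilde{\mathcal N}_d(i)\subseteq\mathcal N_d(i)$ of nodes that reach it through the merges actually performed. This set depends on the hash values, so Theorem 1 does not apply directly. However, the dependence is very limited.

**Theorem 2.** *Each $\mathcal N_d(i)$ has an ordering, independent of $\theta$ and of the hash values, of which $\widetilde{\mathcal N}_d(i)$ is always an initial segment. Consequently, for any graph, $d$, $\theta$ and nodes $i,j$, with probability at least $1-2\gamma$,*
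$$-t_-(\gamma')\le\langle\mathcal B^d[i],\mathcal B^d[j]\rangle-\mu\le t_+(\gamma'),\qquad \gamma'=\frac{\gamma}{4|\widetilde{\mathcal N}_d(i)|^2|\widetilde{\mathcal N}_d(j)|^2}.$$
*Here $\mu$ and $t_\pm$ are the functions of $(a,b,s)$ from Section 2.2, evaluated at the pair of sets actually encoded.*

For $\gamma\le1/n$, as in a guarantee for all pairs of nodes, the threshold therefore costs only a constant factor in $L$.

## 3 Overlap Estimation with Graph DNA

To recover $|X\cap Y|$ we use the plug-in estimator of [4, 13, 15],
$$\widehat I=\frac1{k\ln q}\ln\frac{Z_XZ_Y}{c\,Z_{X\cup Y}},\qquad Z_{X\cup Y}=Z_X+Z_Y+Q-c,$$
with $\widehat I=0$ if $Z_{X\cup Y}=0$.

Assume $n\ge2D$. Let $c^*(D,\varepsilon,\gamma)$ be the least $c$ for which some $k$ and some function $f$ satisfy
$$\mathbb P\big\{\,\big|f(\mathcal B(X),\mathcal B(Y))-|X\cap Y|\big|\le\varepsilon\,\big\}\ge1-\gamma\quad\text{whenever }|X|,|Y|\le D .$$
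The decoder $f$ may depend on $c,k,D,\varepsilon,\gamma$, but it is not given the hash functions.

**Theorem 3.** **(i)** *Let $\omega=q^{-k|X\cup Y|}$. If $c\ge C\omega L$, then with probability at least $1-\gamma$,*
$$\big|\widehat I-|X\cap Y|\big|\le C\left(\sqrt{\frac{\omega L\,\big(|X\setminus Y||Y\setminus X|+|X\cap Y|^2\big)}{c}}+\frac{\omega L}{k}\right).$$

**(ii)** *For $1/3\le\varepsilon\le D/10$,*
$$c^*(D,\varepsilon,\gamma)\ \asymp\ \frac{D}{\ln\big(1+\varepsilon^2/(DL)\big)},$$
*and $\widehat I$ attains this order.*

**Remark 3.** Take failure probability $\gamma=n^{-3}$ per pair. Exact recovery of overlaps then takes length $\Theta(D^2\log n)$. For error $D/10$, the length $O(\log n)$ proposed in [20] for fixed neighborhood sizes suffices if and only if $D=O(\log n)$. The pairs used in the lower bound already occur as one-hop neighborhoods, in two stars with shared leaves and in cliques.

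## 4 Conclusion

We determined both tails of the inner product of two Bloom filters up to universal constants, at every load. The deviation bounds carry over to Graph DNA with its saturation threshold, and the same tools give the optimal filter length for overlap estimation. All results assume fully random hashing. We have not determined the leading constant of $c^*$.

## 5 Appendix

### 5.1 Theory for Bloom Filters

A *Bernoulli sum* is a variable with the law of a finite sum of independent Bernoulli variables. Put
$$x=1-q^a,\quad y=1-q^b,\quad w=1-q^s,\quad g(r)=\mathbb P\{\mathrm{Bin}(r,1/c)\ge2\},$$
and write $\bar x=1-x$, and likewise $\bar y,\bar w$.

**Theorem 4.** **(i)** *$Q$ is a Bernoulli sum.*

**(ii)** *We have $v_0\le v\le v_0/q$ and $1+v\asymp1+u$, where*
$$v_0=c\bar w\Big[(1-xy)^2g(s)+wxy(1-xy)+\bar w\big(x\bar xy\bar y+y^2\bar xg(a)+x^2\bar yg(b)\big)\Big].$$

**(iii)** *If $\rho(\lambda,r)$ is a summand of $J_\pm$ and $t$ is an integer with $8(1+u)\le t\le r/8$, then*
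$$\mathbb P\{\pm(Q-\mu)\ge t/2\}\ge\Big(\frac{\lambda}{256t}\Big)^{2t}.$$

Theorem 4 is proved in Section 5.1.3, after Lemmas 1–3. None of these proofs uses Theorem 1, which we derive first.

We use the following standard facts about a Bernoulli sum $T$ with mean $\lambda$ and variance $\sigma^2$. For (F3) and (F4), see [14] and [7].

* **(F1)** $\sigma^2\le\lambda$. If $T\le r$ for an integer $r$, then $T$ can be written with $r$ summands, and $r-T$ is a Bernoulli sum.
* **(F2)** (Bernstein, Chernoff.) For $\ell,t>0$, we have $\mathbb P\{\pm(T-\lambda)>\sqrt{2\sigma^2\ell}+\ell/3\}\le e^{-\ell}$ and $\mathbb P\{T\ge t\}\le(e\lambda/t)^t$.
* **(F3)** The distribution function of $(T-\lambda)/\sigma$ is within $0.8/\sigma$ of the standard normal one. For all integers $l$, $|\sigma\mathbb P\{T=l\}-\varphi((l-\lambda)/\sigma)|\le C/\sigma$, where $\varphi$ is the normal density.
* **(F4)** If $\lambda$ is an integer, it is a mode of $T$.

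View hash values as balls thrown into $c$ bins. Following [20], let $A,B,S$ be the sets of bins hit by $X\setminus Y$, $Y\setminus X$ and $X\cap Y$. They are independent, and $Q=|S\cup(A\cap B)|$. With $K_S=s-|S|$, $K=m-|S\cup A|$ and $F=|A\setminus B|$, we have
$$s-K_S\le Q\le s-K_S+|A\cap B|, \tag{3}$$
$$\max\{K,F\}\le m-Q\le K+F, \tag{4}$$
$$Z_X\le c-Q\le Z_X+Z_Y. \tag{5}$$
The auxiliary variables are Bernoulli sums by Lemma 1 and (F1). They obey the following bounds, where the first three means are bounded by counting colliding pairs of balls.

| Variable | $K_S$ | $\lvert A\cap B\rvert$ | $K$ | $F$ | $Z_X,\ Z_Y$ |
|---|---|---|---|---|---|
| Mean at most | $s^2/(2c)$ | $ab/c$ | $m^2/(2c)$ | $aq^b$ | $cq^m$ |
| Value at most | $s$ | $a$ | $m$ | $a$ | $c$ |

Taking expectations gives
$$-\tfrac{s^2}{2c}\le\mu-s\le\tfrac{ab}c\ \ \text{(sparse)},\qquad 0\le m-\mu\le u\ \ \text{(hub)},\qquad 0\le c-\mu\le2u\ \ \text{(dense)}. \tag{6}$$

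**Proof of Theorem 1.** Everything except (2) follows from Theorem 4 and (F2).

*Upper bound.* If $L\le u$, then $u\ge1$ and $v\lesssim u$. So (1) gives $t_\pm\lesssim\sqrt{uL}=\psi(u)$.

Now let $L>u$, so that $\psi(u)=u$. Let $T\le r$ be a Bernoulli sum with mean at most $\lambda\in(0,u]$. Put $z=L/\lambda>1$ and $t=CL/\ln(e+z)$. For a large universal $C$ we have $t/(e\lambda)\ge\sqrt{e+z}$, and (F2) gives $\mathbb P\{T\ge t\}\le e^{-CL/2}\le\gamma/2$. Thus $T\le C\rho(\lambda,r)$ with probability at least $1-\gamma/2$. This also holds when $\lambda=0$. Apply it to the variables in (3), (4) or (5), according to the regime. Together with (6), it gives $t_\pm\lesssim u+J_\pm$.

*Lower bound, Gaussian term.* The function $\psi$ is increasing and concave, with $0\le\psi(z)\le z$. Hence $1+\psi(u)\asymp1+\psi(v)$, and we may assume $v\ge400$. By (F3),
$$\mathbb P\{\pm(Q-\mu)>\sqrt v/2\}\ge0.30-0.04>\gamma .$$
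So $t_\pm\ge\sqrt v/2$, which suffices when $L\le10$.

For $L>10$, set $t=\psi(v)/4$. At least $\sqrt v/2$ integers $l$ satisfy $t\le\pm(l-\mu)\le t+\sqrt v$, and $t+\sqrt v\le v/2$. By Lemma 2(i), their total probability is at least
$$\tfrac1{20}e^{-4t^2/v-4}\ge\tfrac1{20}e^{-L/4-4}>\gamma .$$
Therefore $t_\pm\ge\psi(v)/4$.

*Lower bound, Poisson terms.* Let $\rho=\rho(\lambda,r)>0$ be a summand of $J_\pm$, and put $t=\lfloor\rho/256\rfloor$. If $t<8(1+u)$, then, since $\rho\le L$,
$$\rho\lesssim1+\min\{u,L\}\le1+\psi(u),$$
and this case is already covered. Otherwise Theorem 4(iii) applies. As $256t\le L/\ln(e+L/\lambda)\le L$, we have
$$2t\ln(256t/\lambda)\le2t\ln(e+L/\lambda)<L .$$
The probability in Theorem 4(iii) thus exceeds $\gamma$, and $t_\pm\ge t/2\gtrsim\rho$. ∎

#### 5.1.1 Real-Rootedness of Bloom Filters

Call a random subset of $[c]$ *regular* if its law is invariant under permutations and its size is a Bernoulli sum.

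We use the Schur–Szegő composition theorem [16, 17] in the following form. If $\sum_r\binom cr\alpha_rz^r$ and $\sum_r\binom cr\beta_rz^r$ have degree $c$ and only negative real zeros, then $\sum_r\binom cr\alpha_r\beta_rz^r$ has only real zeros.

**Lemma 1.** *Complements of regular sets are regular, and so are intersections and unions of independent regular sets. Uniform subsets of a fixed size are regular, as is the set of 1-bits of the filter of any fixed set.*

*Proof.* Complements are covered by (F1). For a permutation-invariant set $U$, let
$$P_U(z)=\mathbb E(1+z)^{|U|}=\sum_{r=0}^c\binom cr\mathbb P\{[r]\subseteq U\}z^r .$$
A probability generating polynomial with only real zeros factors into Bernoulli generating polynomials. So $U$ is regular exactly when $P_U$ has only real zeros, and then $P_U(z)=\prod_{l=1}^c(1+p_lz)$ with $p_l\in[0,1]$.

For independent $U,V$, the probabilities $\mathbb P\{[r]\subseteq\cdot\}$ multiply under intersection. Hence $P_{U\cap V}$ is the composition of $P_U$ and $P_V$, and has only real zeros if all Bernoulli parameters are positive. The general case follows by letting parameters tend to zero and using Hurwitz's theorem. The limit is nonzero because its constant term is 1.

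Unions follow by complementation. A set of fixed size has a constant, hence Bernoulli-sum, cardinality. Finally, a filter is a union of independent uniform singletons. ∎

#### 5.1.2 Lower Bounds for Rare Events

**Lemma 2.** *Let $T$ be a Bernoulli sum with mean $\lambda$ and variance $\sigma^2$.*

**(i)** *If $\sigma\ge1$ and $l$ is an integer with $|l-\lambda|\le\sigma^2/2$, then $\mathbb P\{T=l\}\ge(10\sigma)^{-1}e^{-2(l-\lambda)^2/\sigma^2}$.*

**(ii)** *For every integer $t\ge1$, $\mathbb P\{T\ge t\}\ge2^{-t-\lambda}\,\mathbb E\binom Tt$.*

*Proof.* (i) We use Cramér's exponential tilting. Let $\Lambda(\beta)=\ln\mathbb Ee^{\beta T}$. Checking each summand gives $e^{-|\beta|}\sigma^2\le\Lambda''(\beta)\le e^{|\beta|}\sigma^2$. So $\Lambda'(\beta)=l$ for some $\beta$ with $|\beta|\le\ln2$ and $|\beta|\le2|l-\lambda|/\sigma^2$.

Under the tilted law $\mathbb P_\beta$, the variable $T$ is a Bernoulli sum with mean $l$ and variance at most $2\sigma^2$. By Chebyshev's inequality, the at most $5\sigma$ integers within $2\sigma$ of $l$ carry mass at least $1/2$. By (F4), $\mathbb P_\beta\{T=l\}\ge1/(10\sigma)$. Finally, $\mathbb P\{T=l\}=\mathbb P_\beta\{T=l\}e^{\Lambda(\beta)-\beta l}$ and $\Lambda(\beta)\ge\beta\lambda$.

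(ii) Halve each parameter $p_j$. The resulting sum is stochastically smaller than $T$. Since $1-p/2\ge2^{-p}$ on $[0,1]$, it equals $t$ with probability at least
$$\sum_{|I|=t}\prod_{j\in I}\frac{p_j}2\cdot\prod_j\Big(1-\frac{p_j}2\Big)\ge2^{-t-\lambda}\,\mathbb E\binom Tt .\qquad∎$$

**Lemma 3.** *Let $t\ge1$ be an integer.*

**(i)** *If $rp\le t\le r$, then $\mathbb P\{\mathrm{Bin}(r,p)\ge t\}\ge(rp/(4t))^t$.*

**(ii)** *If $r^2/c\le t\le r/4$, then $r$ balls occupy at most $r-t$ bins with probability at least $(r^2/(48ct))^t$.*

**(iii)** *Fix $r$ bins, throw $\ell$ balls into $[c]$, and put $\lambda=rq^\ell$. If $\lambda\le t\le r/2$, then at least $t$ of the fixed bins stay empty with probability at least $(\lambda/(3t))^{2t}$.*

*Proof.* (i) Form $t$ disjoint groups of $\lfloor r/t\rfloor\ge r/(2t)$ trials. Each contains a success with probability at least $1-e^{-rp/(2t)}\ge rp/(4t)$.

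(ii) Throw $\lceil r/2\rceil$ balls first. If they occupy fewer than $r/4$ bins, the event is certain. Otherwise each of the remaining $\lfloor r/2\rfloor\ge r/3$ balls independently lands in those bins with probability at least $r/(4c)$. Apply (i).

(iii) The law of the number $T$ of empty fixed bins is unchanged if the $r$ bins are chosen uniformly. So $T$ is a Bernoulli sum by Lemma 1. Put $\tau=t/c\le t/r\le1/2$. Then $1-\tau\ge e^{-\tau(1+\tau)}\ge q^{t(1+\tau)}$, and
$$\mathbb E\binom Tt=\binom rt(1-\tau)^\ell\ge\Big[\frac\lambda t\Big(\frac\lambda r\Big)^{\tau}\Big]^t .$$
Moreover $(\lambda/r)^\tau\ge(\lambda/t)(t/r)^{t/r}\ge\lambda/(2t)$. Lemma 2(ii) now gives $\mathbb P\{T\ge t\}\ge(\lambda^2/(8t^2))^t$. ∎

#### 5.1.3 Proof of Theorem 4

**(i)** The set $S\cup(A\cap B)$ is regular by Lemma 1.

**(ii)** Let $V(r)$ be the variance of the number of empty bins after $r$ balls. When $z$ bins are empty, the next ball fills one with probability $z/c$. The law of total variance therefore gives
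$$V(j+1)=q^2V(j)+q\big(q^j-(1-2/c)^j\big)=q^2V(j)+q^{j+1}\Big[1-\Big(1-\frac1{c-1}\Big)^j\Big].$$
By monotonicity and concavity of $p\mapsto1-(1-p)^j$, the last bracket lies between $1-q^j$ and $(1-q^j)/q$. Also,
$$\sum_{j<r}q^{2r-1-j}(1-q^j)=q^r\big(c(1-q^r)-rq^{r-1}\big)=cq^rg(r).$$
Hence
$$cq^rg(r)\le V(r)\le cq^{r-1}g(r). \tag{7}$$

Next let $U,U'$ be independent regular sets. Let $p,p'$ be the probabilities that they contain a given bin, and $\zeta,\zeta'$ the covariances of their indicators at two distinct bins. Summing covariances gives
$$\operatorname{Var}|U\cap U'|=p'^2\operatorname{Var}|U|+p^2\operatorname{Var}|U'|+cp\bar pp'\bar p'+c(c-1)\zeta\zeta'. \tag{8}$$
Since $|U|$ is a sum of $c$ independent Bernoulli variables, $0\le\operatorname{Var}|U|\le cp\bar p$. Thus $-p\bar p/(c-1)\le\zeta\le0$, and similarly for $\zeta'$. The last two terms of (8) therefore total between $1$ and $1/q$ times $cp\bar pp'\bar p'$.

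Apply (8) to $A,B$, and then to the complements of $S$ and $A\cap B$. With (7), this gives $v_0\le v\le v_0/q$.

To compare $v$ with $u$ we may assume $c\ge16$, as both are at most $c$. We have $g(r)\le1-q^r\asymp\min\{1,r/c\}$. For $r\le c$ we have $q^r\ge1/4$ and $g(r)\asymp r(r-1)/c^2$. In particular, $g(r)\gtrsim1$ for all $r\ge c/8$.

* *Sparse.* Here $\bar x,\bar y,\bar w,1-xy\asymp1$. So $v\asymp c(g(s)+xy)\asymp(s(s-1)+ab)/c$, and the last expression is within 1 of $u$.
* *Hub.* Here $\bar x,y,\bar w,1-xy\asymp1$. So $v\asymp c(g(s)+wx+g(a)+x\bar y)\asymp m(m-1)/c+aq^b$, again within 1 of $u$.
* *Dense.* By (F1) and (6), $v\le c-\mu\le2u$. Since $u=c\bar w\bar x$ and $1-xy\ge\bar x$,
$$v_0/u\ge(1-xy)g(s)+wxy+\bar wy^2g(a)\ge\max\{g(s),\,y^2g(a)\}.$$
The last step uses $w\ge g(s)$ and $xy\ge y^2g(a)$. Either $s\ge c/8$ or $b\ge a\ge c/8$, so $v_0\gtrsim u$.

**(iii)** In every case $\lambda\le u\le t/8$. We exhibit an event on which $\pm(Q-\mu)\ge t-2u\ge t/2$, using (3)–(6).

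*Sparse, upper tail.* By Markov's inequality, $K_S\le s^2/c$ with probability at least $1/2$. Given $S$, the variable $|B\setminus S|$ is at most $b$ and has mean $(c-|S|)y\ge\frac34(1-e^{-1})b$. So it is at least $b/4$ with probability at least $1/4$.

On these events, throw the $a$ balls of $A$ in turn. Until $t$ bins of $B\setminus S$ have been hit, each ball hits a new one with probability at least $(b/4-t)/c\ge b/(8c)$. By Lemma 3(i),
$$\mathbb P\{Q\ge s-s^2/c+t\}\ge\tfrac18\big(\lambda/(32t)\big)^t .$$

*Sparse, lower tail.* The events $K_S\ge t$ and $|A\cap B|\le2ab/c$ are independent. By Lemma 3(ii) and Markov's inequality, both hold with probability at least $\frac12(\lambda/(48t))^t$.

*Hub.* For $\lambda=m^2/c$, apply Lemma 3(ii) to the event $K\ge t$. For $\lambda=aq^b$, condition on $A$. If $|A|<a/2$, then $K\ge a/2\ge t$. Otherwise Lemma 3(iii), applied to the bins of $A$ and the $b$ balls of $B$, gives $F\ge t$ with probability at least $(\lambda/(6t))^{2t}$.

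*Dense.* Apply Lemma 3(iii), with $r=c$ and $\ell=m$, to the event $Z_X\ge t$.

Each of these probabilities is at least $(\lambda/(256t))^{2t}$. ∎

### 5.2 Proof of Theorem 2

Define lists by $W_0(i)=(i)$, and let $W_r(i)$ concatenate the lists $W_{r-1}(j)$, $j\in\Gamma(i)$, in order. The entries of $W_r(i)$ form $\mathcal N_r(i)$. Call a filter *full* if its estimated size exceeds $\theta$. Adding 1-bits preserves fullness.

We claim that $\widetilde{\mathcal N}_r(i)$ is the set of entries of a nonempty prefix of $W_r(i)$, and of the whole list if $\mathcal B^r[i]$ is not full. This is clear for $r=0$. In round $r$, merging a full filter makes the running filter full and ends the merging. Every merged filter except possibly the last is therefore not full, and contributes its whole list. The last contributes a prefix. If the result is not full, then merging never stopped and no merged filter was full, so the whole list is covered. This proves the claim.

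Order $\mathcal N_d(i)$ by first appearance in $W_d(i)$. The initial segments of lengths $l$ and $l'$ for nodes $i$ and $j$ are deterministic sets. For this pair, the two deviation bounds at level $\gamma/(4l^2l'^2)$ fail with probability at most twice that level. Since $\sum_{l,l'\ge1}(4l^2l'^2)^{-1}<1$, with probability at least $1-2\gamma$ they hold for all pairs of segments, including the pair actually encoded. ∎

### 5.3 Proof of Theorem 3

#### 5.3.1 Error of the Estimator

Let $Z=c-|S|$ and $M=Z_XZ_Y/Z$. The ratio $Z_XZ_Y/Z_{X\cup Y}$ is the classical capture–recapture estimate of $Z$. When $Z_{X\cup Y}>0$, the inequality $|\ln q|\ge1/c$ gives
$$|k\widehat I-s|\le c\Big(\Big|\ln\frac Z{cq^s}\Big|+\Big|\ln\frac{Z_{X\cup Y}}M\Big|\Big). \tag{9}$$

Suppose that a Bernoulli sum $T$ has mean $\lambda\ge c/(6\omega)$ and variance at most $\nu\lambda$, where $\nu\le1$. By (F2) with $\ell=3L$, with probability at least $1-\gamma/4$,
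$$|T/\lambda-1|\le6\sqrt{\nu\omega L/c}+6\omega L/c\le1/2. \tag{10}$$
The second inequality uses $c\ge C\omega L$.

Put $\nu_0=\min\{1,128(ab+s^2)/c^2\}$. Apply (10) to $Z_X$ and $Z_Y$ with $\nu=1$, and to $Z$ with $\nu=\nu_0$, as (7) and (F1) permit. On these three events, $M\ge cq^{a+b+s}/6=c/(6\omega)$.

Condition on values of $S,Z_X,Z_Y$ for which the three events hold. The zero sets of the two filters are then independent uniform subsets of $[c]\setminus S$ of the given sizes. So $Z_{X\cup Y}$ is hypergeometric, and a Bernoulli sum by Lemma 1. Its mean is $M$ and its variance is
$$M\,\frac{(Z-Z_X)(Z-Z_Y)}{Z(Z-1)} .$$
If $s<c$, then $Z\ge c/8\ge2$ and this variance is at most $128Mab/c^2$. If $s\ge c$, then $\nu_0=1$. In both cases (10) applies with $\nu=\nu_0$.

Since $|\ln(1+z)|\le2|z|$ for $|z|\le1/2$, inequality (9) gives, with probability at least $1-\gamma$,
$$|k\widehat I-s|\lesssim\sqrt{(ab+s^2)\omega L/c}+\omega L .$$
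Dividing by $k$ proves part (i).

#### 5.3.2 Sufficient Length

Put $R=\varepsilon^2/(DL)$. Since $\varepsilon\le D/10$, we have $D\ge100RL$. Also $|X\setminus Y||Y\setminus X|+|X\cap Y|^2\le D^2$. Let $R_0$ and $\kappa$ be large universal constants.

If $R>R_0$, take $k=1$ and $c=\lceil8D/\ln R\rceil$. Then $\omega\le e^{4D/c}\le\sqrt R$ and $c/\omega\ge800L\sqrt R/\ln R\ge CL$. By part (i), the error is at most
$$C\varepsilon\big(R^{-1/4}\sqrt{\ln R}+R^{-1/2}\big)\le\varepsilon .$$

If $R\le R_0$, take $k=\lceil\kappa L/\varepsilon\rceil$ and $c=\lceil\kappa^2D/R\rceil+2kD$. Then $\omega\le4$ and $c\ge100\kappa^2L$, so the error is at most $6C\varepsilon/\kappa\le\varepsilon$. Moreover $kD\le(\kappa+R_0)D/R$.

In both cases $c\lesssim D/\ln(1+R)$.

#### 5.3.3 Necessary Length

Suppose that $c,k,f$ meet the requirement defining $c^*$. Put $\Delta=\lfloor2\varepsilon\rfloor+1$, so that $2\varepsilon<\Delta\le5\varepsilon\le D/2$. Thresholding $f$ distinguishes any two instances whose overlaps differ by $\Delta$, with both error probabilities at most $\gamma$.

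**Step 1: $c\ge D/(100R)$.** Take two sets of size $D$, disjoint under $\mathbb P_0$ and sharing $\Delta$ nodes under $\mathbb P_1$. Let $\xi,\xi'\in[c]^{kD}$ list their hash values, with the shared ones first. Reveal to the decoder the multisets $U,U'$ of these values, which determine the filters. Under either law both multisets have the same marginal law $\pi$, and under $\mathbb P_0$ they are independent.

We compute the second moment of the likelihood ratio $\mathcal L$ of $(U,U')$ with the Hoeffding decomposition, as is done for maximal correlation in [8]. Let $\phi_0=1,\phi_1,\dots,\phi_{c-1}$ be a real orthonormal basis for the uniform law on $[c]$. For a multiset $\alpha$ of $r\le kD$ letters from $\{1,\dots,c-1\}$, let $O_\alpha$ be the set of words in $\{0,\dots,c-1\}^{kD}$ whose nonzero letters form $\alpha$. The functions
$$e_\alpha(\xi)=|O_\alpha|^{-1/2}\sum_{o\in O_\alpha}\prod_l\phi_{o_l}(\xi_l)$$
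form an orthonormal basis of the symmetric functions of $\xi$, that is, of $L^2(\pi)$.

Under $\mathbb P_1$, the product $\prod_l\phi_{o_l}(\xi_l)\phi_{o'_l}(\xi'_l)$ has mean 1 if $o=o'$ and all nonzero letters lie in the first $k\Delta$ positions. Otherwise it has mean 0. Hence
$$\mathbb E_1\big[e_\alpha(\xi)e_{\alpha'}(\xi')\big]=\mathbf 1\{\alpha=\alpha'\}\binom{k\Delta}r\Big/\binom{kD}r ,$$
and the ratio is at most $(\Delta/D)^r$. These numbers are the coefficients of $\mathcal L$ in the product basis. By Parseval's identity,
$$\mathbb E_0\mathcal L^2\le\sum_{r\ge0}\binom{c-2+r}r\Big(\frac\Delta D\Big)^{2r}=\Big(1-\frac{\Delta^2}{D^2}\Big)^{-(c-1)}\le e^{2c\Delta^2/D^2}.$$
Cauchy–Schwarz on the event $\{f>\varepsilon\}$ gives $\sqrt\gamma\le(1-\gamma)^2\le\gamma\,\mathbb E_0\mathcal L^2$. Thus $c\ge D^2L/(4\Delta^2)\ge D/(100R)$. This proves the lower bound when $R\le e$.

**Step 2: if $R>e$, then $c>D/(\kappa\ln R)$ for a large universal $\kappa$.** Suppose not. Compare the instance $X=Y$ of size $D-\Delta$ with the instance $X=Y$ of size $D$. Let $T_0,T_1$ be the respective numbers of zero bits, with means $z=cq^{k(D-\Delta)}$ and $z_1=cq^{kD}$. A filter is uniform given its number of zeros, so the existence of the test implies
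$$H:=\sum_l\min\big\{\mathbb P\{T_0=l\},\,\mathbb P\{T_1=l\}\big\}\le2\gamma. \tag{11}$$

Put $\beta=kD/c\ge\kappa\ln R$ and $\tau=k\Delta/c$. Then $0\le z-z_1\le\tau z$ and $z\le ce^{-\beta/2}\le De^{-\beta/2}$. For $\kappa\ge8$, it follows that
$$\tau^2z\le25\beta^2e^{-\beta/2}RL\le\eta L,\qquad\eta:=25\kappa^2e^{-\kappa/4}.$$
Note that $\eta\to0$ as $\kappa\to\infty$.

*Case $\tau z\le L/8$.* Couple the instances by adding $k\Delta$ balls to the smaller filter. By Jensen's inequality, it is unchanged with probability
$$\mathbb E(1-T_0/c)^{k\Delta}\ge(1-z/c)^{k\Delta}\ge e^{-2\tau z}\ge\gamma^{1/4}>2\gamma .$$
This probability is at most $H$, contradicting (11).

*Case $\tau z>L/8$.* Now $\tau<8\eta$ and $z>1/(64\eta)$. Both filters receive at least $\kappa c/2$ balls, so the corresponding values of $g$ tend to 1 as $\kappa\to\infty$. By (7) and (F1), both variances are at most $z$ and equal to $(1-o(1))z$. Here and below, $o(1)$ refers to $\kappa\to\infty$ and is uniform in all other parameters. We restrict the sum in (11) to the integers $l$ with $|l-z|\le\sqrt z$.

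If $L\le24$, then $(z-z_1)^2/z\le24\eta=o(1)$. The local estimate in (F3) gives
$$H\ge\int_{-1}^1\varphi-o(1)>1/2\ge2\gamma .$$

If $L>24$, take $\kappa$ so large that $\eta\le1/16$, both variances are at least $z/2$, and $\sqrt z+\tau z\le z/4$. Lemma 2(i) then applies to both laws at each of these integers, and there are at least $\sqrt z$ of them. Hence
$$H\ge\tfrac1{10}e^{-4(\sqrt z+\tau z)^2/z}\ge\tfrac1{10}e^{-8-L/2}>2\gamma .$$

Both alternatives contradict (11). Steps 1 and 2 together give $c\gtrsim D/\ln(1+R)$, which completes the proof of Theorem 3. ∎
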